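# EXPONENTIAL FAMILIES THAT SURVIVE MARGINALISING OVER A SCALAR HIDDEN VARIABLE

Claude

*Autonomous unpublished manuscript*

Summary graphs tell which independences of a generating process remain after marginalising. We ask when exponential form remains. A group of $n$ responses is drawn from a steep one-parameter natural exponential family. Its canonical parameter is hidden and has a density from an arbitrary infinite family, assumed only to be smooth and positive on the interior of the natural parameter space. We prove that the order of the marginal family, viewed as an exponential family, tends to infinity with $n$, except in four cases. In these, the responses are normal, Poisson, gamma or compound Poisson–exponential and, apart from finitely many densities, the hidden variable is on a suitable scale normal, gamma, gamma or of inverse Gaussian type, respectively. Two of the cases persist for groups of unequal sizes. Under analyticity and a regularity condition, the order also diverges for every response model whose log-likelihoods span at least three dimensions modulo constants.

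*AMS subject classifications:* Primary 62B05; secondary 62E10, 62H22

*Keywords and phrases:* Conjugate family, Darmois–Koopman–Pitman theorem, Hidden variable, Laplace expansion, Random effect, Summary graph, Triangular system, Variance function.

**1. Introduction.** A triangular system generates a joint density one variable at a time. Wermuth (2011) describes the consequences of marginalising and conditioning in such a system on two levels. Partial closure transforms the graph, whatever the distribution. Partial inversion transforms the parameters, but only for linear systems. This leaves open which other systems keep a simple parametric form.

We study the question for the basic process with a hidden common parent,
$$X\longrightarrow Y_j\longrightarrow T_{j1},\dots,T_{jn},\qquad j=1,2,\dots\tag{1.1}$$
Here $X$ is a background variable or an unknown parameter, $Y_j$ is a real random effect of group $j$, and the responses $T_{jk}$ are independent and identically distributed given $Y_j$. Marginalising over the $Y_j$ gives a summary graph with arrows from $X$ to the responses and with dashed lines within each group. This graph does not depend on the form of the distributions.

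The possibility of reducing the data does depend on it. By the theorem of Darmois (1935), Koopman (1936) and Pitman (1936), under its regularity conditions, any number of groups can be reduced to a sufficient statistic of fixed dimension only when the densities of one group form an exponential family. Let $r_n\le\infty$ be the order of this family. In the normal one-way layout with known error variance, $r_n\le2$ for all $n$.

We find all systems with bounded $r_n$, under two assumptions. The responses follow a steep natural exponential family with canonical parameter $Y_j$. The densities of $Y_j$ given $X$ are smooth and positive on the interior of the natural parameter space. No parametric form is assumed for these densities, and nothing is assumed about their dependence on $X$. A finite family of them trivially gives bounded order. For an infinite family, $r_n\to\infty$ unless, after an affine change of the responses and omission of finitely many densities, the system is one of those in Table 1.

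TABLE 1. *The four exceptional systems; $w$ is a one-to-one function of the hidden variable.*

| | Response given $w$ | Density of $w$ | Restriction |
|---|---|---|---|
| I | normal, mean $w$, variance 1 | normal | none |
| II | Poisson, mean $w$ | gamma | finitely many shapes |
| III | gamma, known shape, rate $w$ | gamma | finitely many rates |
| IV | sum of a Poisson$(1/w)$ number of exponentials of rate $w$ | $\propto w^{-1\pm1/2}e^{-aw-b/w}$ | finitely many $a$ |

The densities in IV are the inverse Gaussian and reciprocal inverse Gaussian densities, with their boundary cases. For a fixed sign and fixed $a$, the sum over groups of $\sqrt{a+z}$, with $z$ the group total, is sufficient for $b$. Binomial, negative binomial and inverse Gaussian responses do not appear in the table. For them, no infinite family of smooth positive mixing densities gives bounded order.

Section 2 contains preliminary results. In Section 3 we show that bounded order forces conjugacy. In Section 4 we derive the possible variance functions and base densities. In Section 5 we complete the classification and treat unequal groups and other response models.

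Versions of the classical theorem are due to Barndorff-Nielsen and Pedersen (1968) and, for discrete data, to Andersen (1970). They apply to the marginal densities but do not say which mixtures have exponential form. Geiger and Meek (1998) discuss the loss of that form in graphical models with hidden variables. Work on finite-dimensional filters, such as Ferrante and Runggaldier (1990) and Runggaldier and Spizzichino (2001), concerns the posterior of the hidden variable itself. Diaconis and Ylvisaker (1979) characterise conjugate priors by linear posterior means, and Lee and Nelder (1996) use conjugate random effects as a modelling choice.

The closest classifications that we know concern exact saddlepoint approximations; see Daniels (1980) and Blæsild and Jensen (1985). They also single out the normal, gamma and inverse Gaussian laws, and we borrow from them the idea of extracting a constraint from the first correction term. Exactness of an expansion is their hypothesis. Here no expansion is assumed to be exact or to terminate.

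**2. Notation and preliminary results.**

2.1. *The order of a marginal family.* Let $\nu$ be a measure on the real line, not concentrated at one point, and let $\kappa(y)=\log\int e^{ty}\nu(dt)$. The interior $\Theta$ of the set where $\kappa$ is finite is assumed to be nonempty. Given $y\in\Theta$, a response has density $e^{ty-\kappa(y)}$ with respect to $\nu$.

The mean $\mu=\kappa'(y)$ ranges over an open interval $M$, on which the variance function $V(\mu)=\kappa''(y)$ is positive and analytic. The family is *steep* if $|\mu|\to\infty$ at each finite endpoint of $\Theta$. This holds for all regular families and for the inverse Gaussian family; see Barndorff-Nielsen (1978).

Let $\mathcal G$ be a set of positive, infinitely differentiable probability densities on $\Theta$. For $g\in\mathcal G$, a group with total $z$ has marginal density
$$L_g(z,n)=\int_\Theta e^{zy-n\kappa(y)}g(y)\,dy .$$
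This is finite and analytic in $z$ on $nM$.

DEFINITION 1. Order. *The order $r_n$ is the dimension of the span of the functions $\log(L_g/L_{g'})$ of the $n$ responses, for $g,g'\in\mathcal G$, modulo constants and null sets.*

Suppose $r_n\le r$. Then for any $g_0,\dots,g_{r+1}\in\mathcal G$ there are real $\omega_i$, not all zero and with sum zero, such that
$$\sum_i\omega_i\log L_{g_i}(z,n)=\text{const}.\tag{2.1}$$
By continuity, this holds at every $z\in nM$ in the support of the convolution $\nu^{*n}$.

We call a function of $y$ *conjugate* if it is a complex linear combination of $1$, $y$ and $\kappa$.

2.2. *Laplace series.* This subsection is local. It needs only that $\kappa$ is analytic with $\kappa''>0$ on an interval. For a smooth real $u$ and $z=N\mu$, Laplace's method gives
$$\log\int e^{zy'-N\kappa(y')+u(y')}dy'\ \sim\ \psi[u]=Nh_0(\mu)+\tfrac12\log\frac{2\pi}{N}+\sum_{k\ge1}N^{1-k}h_k[u](\mu).\tag{2.2}$$
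Here $h_0=\mu y-\kappa(y)$ with $\kappa'(y)=\mu$, and the integral is over a neighbourhood of $y$. The expansion is locally uniform in $\mu$. If $e^u$ is integrable, it also holds for the integral over the whole interval.

Each $h_k[u]$ is a polynomial in $u$ and its derivatives at $y$. Hence the series is defined for complex $u$ too. It is computed from Taylor coefficients at the saddle point, and so is covariant under real or complex affine substitutions of the variable of integration.

Let $\mathcal R$ be the ring of formal Laurent series in $1/N$ with smooth complex functions of $\mu$ as coefficients. Write $\partial_z=N^{-1}\partial_\mu$, and let $\partial_N$ be the derivative at fixed $z$. Both lower the degree in $N$. Therefore the Taylor shift $\exp(a_1\partial_z+a_2\partial_N)$ is an automorphism of $\mathcal R$. The formal posterior mean is
$$m[u]=\partial_z\psi[u]=y+\sum_{k\ge1}N^{-k}h_k'[u]\in\mathcal R .$$
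Primes on $h_k$ and $V$ refer to $\mu$. Primes on $u$, $\kappa$ and other functions of $y$ refer to $y$.

LEMMA 1. Properties of the Laplace series.

(i) *The polynomial $h_k[u]$ has degree at most $k$ in $u$. If $\bar h_k[u]$ is its part of degree $k$, then $\bar m=y+\sum_{k\ge1}\tau^k\bar h_k'[u]$ is the formal solution of $\kappa'(\bar m)-\tau u'(\bar m)=\mu$.*

(ii) $m[u+a_1y-a_2\kappa]=\exp(a_1\partial_z+a_2\partial_N)\,m[u]$.

(iii) $h_0''=1/V$, $\ h_1=u-\frac12\log V$, *and*
$$h_2=\tfrac12V(h_1''+h_1'^{\,2})+\tfrac12V'h_1'+\tfrac18V''-\frac{V'^{\,2}}{24V}.\tag{2.3}$$

PROOF. Apply Laplace's method to the exponent $N\{\mu y'-\kappa(y')+\tau u(y')\}$ with $\tau$ small. The logarithm of the integral has the expansion
$$NH(\tau)+\tfrac12\log(2\pi/N)+\sum_{l\ge0}N^{-l}H_l(\tau),$$
where $H$ is the critical value of the function in braces. The coefficient of $\tau^j$ in $H$ or $H_l$ is homogeneous of degree $j$ in $u$. Setting $\tau=1/N$ gives (i), since $\partial_\mu H$ is the critical point.

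For real arguments, (ii) compares two expansions of the same integral. Each coefficient is polynomial in $u,a_1,a_2$, so (ii) extends to complex arguments.

The standard first correction term is
$$h_2=\frac{u''+u'^{\,2}}{2\kappa''}-\frac{u'\kappa'''}{2\kappa''^{\,2}}-\frac{\kappa''''}{8\kappa''^{\,2}}+\frac{5\kappa'''^{\,2}}{24\kappa''^{\,3}}.$$
Substituting $\partial_y=V\partial_\mu$ and $u=h_1+\frac12\log V$ gives (2.3). □

2.3. *Two criteria for linear relations.*

LEMMA 2. Wronskians in $\mathcal R$. *Let $\delta$ be $\partial_\mu$ or $N(\partial_N+\mu_0\partial_z)$, with $\mu_0$ a complex constant. If $\det[\delta^if_j]_{0\le i,j\le r}=0$ on an interval, then on some subinterval $\sum_je_jf_j=0$, where $e_j\in\mathcal R$, $\delta e_j=0$, and one $e_j$ equals $1$.*

PROOF. Take the least $q$ for which the Wronskian of $f_0,\dots,f_q$ vanishes. If $q=0$ we are done. Otherwise, the Wronskian of $f_0,\dots,f_{q-1}$ is a unit on any subinterval where its leading coefficient has no zero. There we solve $\delta^if_q=\sum_{j<q}c_j\delta^if_j$ for $i<q$. The equation then holds also for $i=q$. Differentiating gives $\sum_j(\delta c_j)\delta^if_j=0$ for $i<q$, so that $\delta c_j=0$. □

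LEMMA 3. Terminating expansions. *Let $G$ be continuous on the real line, with $G(\tau)\sim\ell\tau+\sum_{k\ge-1}c_ke^{-k\tau}$ as $\tau\to\infty$. Suppose that $\sum_i\omega_iG(\tau+\tau_i)$ is affine in $\tau$, for finitely many distinct $\tau_i$ and nonzero $\omega_i$. Then the expansion terminates and equals $G$ everywhere.*

PROOF. For $k\ne0$ we have $c_k\sum_i\omega_ie^{-k\tau_i}=0$. The sum is nonzero for large $k$, so the expansion terminates.

The remainder $\rho$ decays faster than every exponential and satisfies $\sum_i\omega_i\rho(\tau+\tau_i)=0$. Solving for the term with the least $\tau_i$ gives constants $C,h>0$ with
$$\sup_{\tau\ge t}|\rho|\le C\sup_{\tau\ge t+h}|\rho|\quad\text{for all }t.$$
Iterating this inequality gives $\rho=0$. □

**3. Bounded order implies conjugacy.** From now on, suppose that $r_n\le r$ for infinitely many $n$, where $r\ge1$. We regard the log-densities $u=\log g$ as functions modulo constants.

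3.1. *From finite order to identities of series.*

LEMMA 4. A vanishing determinant. *For any log-densities $u_0,\dots,u_{r+1}$ of members of $\mathcal G$ and any $\mu_0,\dots,\mu_{r+1}\in M$, the following identity of formal series holds:*
$$\det\Big[\psi[u_i](\mu_j)-\psi[u_0](\mu_j)-\psi[u_i](\mu_0)+\psi[u_0](\mu_0)\Big]_{1\le i,j\le r+1}=0.\tag{3.1}$$

PROOF. Form the same determinant $\Delta^{(n)}$ from the exact values $\log L_{g_i}(n\mu_j,n)$. It has a locally uniform expansion $\sum_kn^{-k}\Delta_k$ with continuous coefficients. By (2.1), it vanishes when $r_n\le r$ and all $n\mu_j$ are in the support of $\nu^{*n}$.

Each $\mu\in M$ lies between two support points of $\nu$. It is therefore within $O(1/n)$ of a point $z/n$ with $z$ in the support of $\nu^{*n}$. If $\Delta_0,\dots,\Delta_{k-1}$ vanish identically, then $n^k\Delta^{(n)}\to\Delta_k$ locally uniformly, and so $\Delta_k$ vanishes identically too. □

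In the rest of Sections 3 and 4, determinants have rows $1\le i\le r+1$ and columns $0\le j\le r$. For $\alpha\in\mathbb C^2\setminus\{0\}$, put
$$\partial_\alpha=\alpha_1\partial_z+\alpha_2\partial_N,\qquad \mathcal W_\alpha[u]=\det\big[\partial_z^j\partial_\alpha^i\,m[u]\big].$$
By Lemma 1(ii), adding a conjugate function to $u$ does not affect the vanishing of $\mathcal W_\alpha[u]$.

3.2. *Coalescing saddle points.* A large term that is not conjugate can make two saddle points coalesce. This produces a square-root singularity, which the next lemma shows to be incompatible with finite order.

Let $E$ be a finite-dimensional complex space of smooth functions modulo constants, containing $y$ and $\kappa$. Fix a complement to the span of these two, and write $u=\tilde u+a_1y-a_2\kappa$ with $\tilde u$ in the complement.

LEMMA 5. Absence of poles. *Let $u_s\in E$ be a Laurent series in $1/s$ that converges for large $|s|$. Suppose that for these $s$ either*

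(a) $\det[\partial_z^j\partial_s^i\,m[u_s]]=0$, *or*

(b) $\mathcal W_\alpha[u_s]=0$ *for a fixed $\alpha$.*

*Then $\tilde u_s$ has no pole at $s=\infty$.*

PROOF. Suppose that $\tilde u_s=s^e\{\tilde\beta+O(1/s)\}$ with $e\ge1$ and $\tilde\beta\ne0$. By Lemma 1(ii), the hypothesis takes the form
$$\det\big[\partial_z^jD^i\,m[\tilde u_s]\big]=0.\tag{3.2}$$
In case (a), $D=\partial_s+\dot a_1\partial_z+\dot a_2\partial_N$, with dots for derivatives in $s$. In case (b), $D=\partial_\alpha$. Multiplying $D$ by a nonzero function of $s$ performs a triangular row operation and preserves (3.2).

We first normalise $D$. In case (a), write $u_s=s^d\{\beta+O(1/s)\}$ with $d\ge e$ and
$$\beta=\iota\tilde\beta+\beta_1y-\beta_2\kappa\ne0,$$
where $\iota=1$ if $d=e$ and $\iota=0$ otherwise. Replace $D$ by $s^{1+e-d}D/d$. In case (b), define $\beta$ by $\iota=0$ and $(\beta_1,\beta_2)=\alpha$, and replace $D$ by $s^eD$.

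Now substitute $N=s^e/\tau$. By Lemma 1(i), $m[\tilde u_s]$ becomes a power series in $\tau$ and $1/s$. Modulo $1/s$ it is the solution $\bar m$ of
$$\kappa'(\bar m)-\tau\tilde\beta'(\bar m)=\mu .$$
In the new variables,
$$s^e\partial_z=\tau\partial_\mu,\qquad s^e\partial_N=-\tau(\tau\partial_\tau+\mu\partial_\mu),$$
and the old $s\partial_s$ becomes $s\partial_s+e\tau\partial_\tau$. Thus $D$ preserves this ring of power series and the ideal generated by $1/s$. Modulo that ideal it equals
$$\bar D=\iota\tau\partial_\tau+\beta_1\tau\partial_\mu-\beta_2\tau(\tau\partial_\tau+\mu\partial_\mu).$$
After removing column factors, (3.2) gives $\det[\partial_\mu^j\bar D^i\bar m]=0$.

Take $\bar m$ as a coordinate in place of $\mu$, and call it $y$ again. With $J=\kappa''(y)-\tau\tilde\beta''(y)$, the chain rule gives
$$\partial_\mu=J^{-1}\partial_y,\qquad \bar D=(\iota\tau-\beta_2\tau^2)\partial_\tau+\tau\beta'(y)J^{-1}\partial_y .$$
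In particular, $\bar Dy=\tau\beta'/J$. By induction on $l=i+j$, we have $\partial_\mu^j\bar D^iy=J^{1-2l}P_{ij}$, where $P_{ij}$ is a polynomial in $\tau$ with smooth coefficients and
$$P_{ij}\equiv(2l-3)!!\,(\tau\beta')^i(-J_y)^{l-1}\pmod J .$$
Here $J_y=\partial J/\partial y$ and $(-1)!!=1$. The powers of $J$ can be removed from rows and columns. Hence $\det[P_{ij}]$ is the zero polynomial in $\tau$, and we may evaluate it at any complex $\tau$.

The matrix $[(2i+2j-3)!!]$ is a moment matrix of the $\chi^2_1$ distribution, so it is nonsingular. Therefore $\tau\beta'J_y=0$ wherever $J=0$. Put $q=\tilde\beta''/\kappa''$. At a point where $q\ne0$, choose $\tau=1/q$. Then $J=0$ and $J_y=-\tau\kappa''q'$. We conclude that $q\,q'\beta'$ vanishes identically.

Since $\tilde\beta$ is not conjugate, $q$ is not constant. So $qq'\ne0$ on some interval, and on this interval $\iota\tilde\beta'+\beta_1-\beta_2\kappa'=0$. If $\iota=1$, this makes $q$ constant there. If $\iota=0$, it gives $\beta=0$. Both are contradictions. □

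PROPOSITION 1. Conjugacy. *Suppose that a family of smooth functions satisfies* (3.1). *Then it spans a finite-dimensional space modulo constants. Any two points of one irreducible component of its complex Zariski closure differ by a conjugate function. For each component of positive dimension there is an $\alpha$ such that $\mathcal W_\alpha[u]=0$ for all $u$ in that component.*

PROOF. The leading coefficient of (3.1) is the determinant of the double differences of the values $u_i(y_j)$. Its vanishing shows that the differences $u-u_0$ span at most $r$ dimensions. Choose $E$ to contain the family.

Every coefficient of (3.1) is polynomial in each $u_i$. Hence (3.1) holds on the Zariski closure. Take an irreducible algebraic curve in the closure, and parametrise a branch at infinity by a Laurent series $u_s$. In (3.1) put $u_i=u_{s_i}$. Differentiate row $i$ exactly $i$ times in $s_i$, and column $j$ exactly $j$ times in $\mu_j$. Then set all $s_i$ equal and all $\mu_j$ equal. The result is hypothesis (a) of Lemma 5.

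Thus $\tilde u$ has no pole on the smooth completion of the curve, and is constant on the curve. Any two points of an irreducible variety lie on an irreducible curve in it. So $\tilde u$ is constant on each component.

On a curve in a component of positive dimension, $(a_1,a_2)$ must then have a pole, say $(a_1,a_2)=s^d\{\alpha+O(1/s)\}$. In (3.2), replace $D=\partial_s+\dot a_1\partial_z+\dot a_2\partial_N$ by $s^{1-d}D/d$, and reduce modulo $1/s$, this time without rescaling $N$. We obtain $\mathcal W_\alpha[\tilde u]=0$. □

COROLLARY 1. Rigidity. *For fixed $\alpha$ and $E$, the equation $\mathcal W_\alpha[u]=0$ has only finitely many solutions in $E$ modulo conjugate functions.*

PROOF. The solutions $\tilde u$ form an algebraic set. If it were infinite, it would contain a curve with a branch at infinity, contrary to Lemma 5(b). □

**4. The variance function and the base density.** Let $u$ be a real smooth function on $\Theta$ with $\mathcal W_\alpha[u]=0$. After rescaling $\alpha$, there are two cases:

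- in the *translation case*, $\alpha=(1,0)$, and we put $v=\mu$;
- in the *dilation case*, $\alpha=(\mu_0,1)$, and we put $v=\log(\mu-\mu_0)$ on intervals that avoid $\mu_0$.

The number $\mu_0$ may be complex. An *exponential polynomial* is a finite linear combination of functions $v^je^{\lambda v}$, with complex $\lambda$.

4.1. *Local consequences.*

PROPOSITION 2. Homogeneity. *Either $V$ is constant, or $V=Ce^{\lambda\mu}$ with real $\lambda\neq0$ in the translation case, or $V=C|\mu-\mu_0|^p$ with real $\mu_0$ and real $p\ne0$ in the dilation case. Moreover, the function*
$$\frac{du}{dv}=\begin{cases}u'/V&\text{in the translation case,}\\ (\mu-\mu_0)u'/V&\text{in the dilation case}\end{cases}\tag{4.1}$$
*is conjugate on $\Theta$.*

PROOF. We start on an arbitrary interval that avoids $\mu_0$, and proceed in three steps.

*Step 1: the $h_k$ are exponential polynomials in $v$ on a subinterval.* Put $\delta=N\partial_\alpha$. In the translation case, $\delta=\partial_v$, and the constants of $\delta$ in $\mathcal R$ are the Laurent series in $\varepsilon=1/N$ with constant coefficients.

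In the dilation case, put $z^*=z-\mu_0N=Ne^v$. Then $z^*\partial_z=\partial_v$, and
$$\delta(N^{-k}f)=-N^{-k}(k+\partial_v)f .$$
The constants of $\delta$ are now the Laurent series in $\varepsilon=1/z^*=N^{-1}e^{-v}$.

In both cases $\delta$ commutes with $\partial_v$. Triangular row and column operations turn $\mathcal W_\alpha[u]=0$ into the vanishing of the $\delta$-Wronskian of the series $\partial_v^j\delta m$, $0\le j\le r$. By Lemma 2, after multiplying by a power of $\varepsilon$, we have on a subinterval
$$\sum_{l\ge0}\varepsilon^lQ_l(\partial_v)\,\delta m=0,$$
where the $Q_l$ are polynomials with constant coefficients and $Q_0\ne0$.

Compare powers of $N$. Each $h_k'$, starting with $h_0'=y$, solves a nontrivial linear differential equation in $v$ with constant coefficients. By induction, the right-hand side is an exponential polynomial, and hence so is $h_k'$. Since $d\mu/dv$ is $1$ or $e^v$, the same holds for $h_k$ and for $1/V=h_0''$.

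*Step 2: the variance function.* Equation (2.3) is now an identity between meromorphic functions on the complex $v$-plane, where $\mu$ is everywhere a local coordinate. The functions $h_1$ and $h_2$ are entire.

Suppose that $V$ has a pole of order $k\ge1$ at some point. The last two terms of (2.3) then have a pole of order $k+2$, because
$$\frac{k(k+1)}8-\frac{k^2}{24}=\frac{k(2k+3)}{24}\ne0 .$$
The other terms have poles of order at most $k+1$. This is impossible.

So $1/V$ is an entire function of exponential type without zeros, and $\log V$ is affine in $v$. Since $V'/V$ is real, and $V$ is positive and analytic on $M$, the stated forms hold on all of $M$.

*Step 3: the function $u$.* By Lemma 1(iii), $u$ is an exponential polynomial on the subinterval. So are $y$ and $\kappa$, and the coefficients of $\mathcal W_\alpha[u]$ extend to entire functions of $v$. Consider the shift $v\mapsto v+R$.

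In the dilation case, $dy/dv$ and $d(\kappa-\mu_0y)/dv$ are pure exponentials. The shift therefore multiplies $y$ and $\kappa-\mu_0y$ by nonzero constants, up to additive constants. In the exponent $z^*y-N(\kappa-\mu_0y)$ it only rescales $z^*$ and $N$.

In the translation case, $dy/dv$ is a pure exponential and $d\kappa=v\,dy$. The shift takes $(y,\kappa)$ to a multiple of $(y,\kappa+Ry)$, again up to additive constants.

In both cases the induced linear change of $(z,N)$ multiplies $N$, $\partial_z$ and $\partial_\alpha$ by nonzero constants. By covariance of the Laplace series, every translate $u(v+R)$ solves $\mathcal W_\alpha=0$. These translates lie in a finite-dimensional space. By Corollary 1 and continuity in $R$, they all agree modulo conjugate functions. Differentiating in $R$ shows that $du/dv$ is conjugate on the subinterval.

The right-hand side $f$ of (4.1) is smooth on $\Theta$. We have shown that $(f''/\kappa'')'=0$ on a dense set, so this holds everywhere. Thus $f$ is conjugate on $\Theta$. □

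4.2. *The remaining candidates.* Power variance functions define the Tweedie families; see Bar-Lev and Enis (1986) and Jørgensen (1987). We keep the name $\kappa$ after affine changes of the responses and the corresponding changes of $y$.

PROPOSITION 3. Candidates. *Let the response family be steep, and let $e^u$ be a density on $\Theta$ with $\mathcal W_\alpha[u]=0$. After an affine change of the responses, one of the following holds.*

(i) *The responses are normal, Poisson or gamma, and $e^u$ is of the type listed in rows* I, II *or* III *of Table 1, respectively.*

(ii) *With $w=-y>0$, we have $\kappa=w^{-\gamma}/\gamma$ for some $\gamma\in(-1,0)\cup(0,\infty)$, and $u-(c-1)\log w$ is conjugate for some real $c$.*

(iii) *We have $\kappa=y\log y-y$ on $y>0$, and $u-(c-1)\log y$ is conjugate for some $c>0$.*

PROOF. By steepness, $y=\int d\mu/V$ must diverge at each finite endpoint of $M$. So $M$ is the real line for constant or exponential $V$. For a power $V$ we may take $\mu_0=0$ and $M\subset(0,\infty)$. Steepness then forces $M=(0,\infty)$ and $p\ge1$.

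*Constant $V$.* The responses are normal. In the translation case, (4.1) makes $u$ a polynomial of degree at most three, and integrability excludes degree three. In the dilation case, $u'$ is affine plus a multiple of $1/(\mu-\mu_0)$. Since $u'$ is real and smooth on the whole line, this multiple is zero. So $e^u$ is normal.

*Exponential $V$, or $p\ne1,2$.* An affine change gives $V=e^{-\mu}$, or $V=(1+\gamma)\mu^p$ with $p=(\gamma+2)/(\gamma+1)$. Integrating (4.1) gives (iii) or (ii). In (iii), integrability at zero gives $c>0$.

*The cases $p=1,2$.* The responses are Poisson with mean $w$, or gamma with shape $k$ and rate $w$. By (4.1), $u$ equals $c(\log w)^2$ up to a conjugate function, which we may drop. It remains to show that $c=0$.

Now $\psi$ is the Laplace series of
$$\log\int w^{A-1}e^{-Bw+c(\log w)^2}dw,$$
with $(A,B)=(z,N)$ for $p=1$ and $(A,B)=(kN+1,z)$ for $p=2$. Rescaling $w$ gives $\psi(A,B)=AR+cR^2+\psi(A+2cR,Be^R)$. Hence $B\psi_B=-A-2c\psi_A$. For $i,j\ge1$, it follows that
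$$\partial_A^i(B\partial_B)^j\psi=(-2c)^j\partial_A^{i+j}\psi-1_{\{i=j=1\}} .$$
The equation $\mathcal W_\alpha[u]=0$ says that the determinant of these entries, for $1\le i,j\le r+1$, vanishes.

For $l\ge2$, the leading term of $\partial_A^l\psi$ is $(-1)^l(l-2)!\,A^{1-l}$. If $c\ne0$, the leading term of the determinant therefore comes from the $-1$ in position $(1,1)$. It is a nonzero multiple of $\det[(i+j-2)!]_{2\le i,j\le r+1}$. This is a moment determinant of a gamma distribution and is positive. Thus $c=0$, and $w$ has a gamma density. □

**5. The classification.**

5.1. *Groups of equal size.* We now return from formal series to the exact relation (2.1).

THEOREM 1. Systems of bounded order. *Let the responses follow a steep one-parameter natural exponential family, and let $\mathcal G$ be an infinite set of positive, infinitely differentiable densities on $\Theta$. The following statements are equivalent.*

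(i) *The order $r_n$ does not tend to infinity.*

(ii) *The order $r_n$ is bounded.*

(iii) *After an affine change of the responses and omission of finitely many members of $\mathcal G$, the system is as described in one row of Table 1, including its restriction.*

PROOF. Suppose (iii). In row I, $\log L_g$ is quadratic in $z$. In rows II and III, with shape $a$ and rate $b$, the density $L_g$ is proportional in $z$ to
$$\Gamma(a+z)(b+n)^{-z}\qquad\text{and}\qquad(b+z)^{-a-nk},\tag{5.1}$$
respectively. In row IV we have $y=-w$ and $\kappa=1/w$, and
$$\int_0^\infty w^{-1/2}e^{-Aw-B/w}dw=\sqrt{\pi/A}\;e^{-2\sqrt{AB}},\qquad\int_0^\infty w^{-3/2}e^{-Aw-B/w}dw=\sqrt{\pi/B}\;e^{-2\sqrt{AB}},\tag{5.2}$$
with $A=z+a$ and $B=n+b$. The restrictions in the table therefore bound $r_n$. Each omitted density adds at most one to the order. So (ii) holds, and (ii) implies (i).

Suppose (i). By Lemma 4 and Proposition 1, all but finitely many members of $\mathcal G$ lie in finitely many components of positive dimension. Each such component contains infinitely many members, and their logarithms differ by conjugate functions. Proposition 3 applies to these members. We treat one component at a time.

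Whenever we choose $r+2$ members, we then choose $n$ with $r_n\le r$ so large that all numbers $n+b$ below are positive. Except in the Poisson case, the support of $\nu^{*n}$ contains an interval, because the responses are normal, gamma, compound Poisson–gamma or exponentially tilted stable. In these cases (2.1) extends by analytic continuation in $z$.

*Normal responses.* There is nothing left to prove.

*Gamma responses.* Suppose $r+2$ members have distinct rates $b_i$. By (5.1), relation (2.1) is a nontrivial linear relation between a constant and the functions $\log(z+b_i)$. These have distinct singularities, so this is impossible.

*Poisson responses.* Suppose $r+2$ members have distinct shapes $a_i$. Taking second differences in (2.1) gives
$$\sum_i\omega_i\log\{1+1/(z+a_i)\}=0$$
at all positive integers. The left side is analytic at infinity, so it vanishes identically. But it is singular at $-\min\{a_i:\omega_i\ne0\}$, a contradiction.

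*Candidate* (iii). Up to constant factors, $L_g=\Lambda(z+a,n+b)$, where
$$\Lambda(A,B)=\int_0^\infty y^{c-1}e^{Ay-B(y\log y-y)}dy=e^{cA/B}\int_0^\infty w^{c-1}e^{-\xi(w\log w-w)}dw,\qquad\xi=Be^{A/B}.$$
As $A\to\infty$, $\log\Lambda$ is asymptotic to $\xi$. Among members with distinct $b$, the least $b$ with a nonzero weight would dominate (2.1). So $b$ takes finitely many values, and infinitely many members share one $b$.

For this $b$, the function $G(\tau)=\log\Lambda(B\tau,B)$ satisfies the hypotheses of Lemma 3, by (2.1) and Laplace's method. It is therefore an affine function plus a finite sum of real exponentials. But $\log\Lambda\sim-c\log|A|$ as $A\to-\infty$, with $c>0$. This excludes candidate (iii).

*Candidate* (ii). Up to constant factors, $L_g=\Lambda(z+a,n+b)$, where now
$$\Lambda(A,B)=\int_0^\infty w^{c-1}e^{-Aw-Bw^{-\gamma}/\gamma}dw .$$
As a Laplace transform in $A$, this has abscissa of convergence zero. The Laplace transform of a positive measure is singular at a finite abscissa of convergence (Widder, 1941, Chapter II). If $r+2$ members had distinct $a$, relation (2.1) would continue one such transform across its singularity. So $a$ takes finitely many values, and infinitely many members share one $a$.

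Put $\xi=(A^\gamma B)^{1/(1+\gamma)}$. Rescaling $w$ gives $\Lambda=(\xi/A)^cF(\xi)$, where
$$F(\xi)=\int_0^\infty w^{c-1}\exp\{-\xi(w+w^{-\gamma}/\gamma)\}\,dw .$$
By Laplace's method, as $\xi\to\infty$,
$$\log F(\xi)\sim-(1+1/\gamma)\xi-\tfrac12\log\xi+\sum_{k\ge0}c_k\xi^{-k}.$$
Apply (2.1) to members with the same $a$ and distinct $b$. Lemma 3, with $G(\tau)=\log F(e^\tau)$, shows that this expansion terminates and is exact. As $\xi\to0$, we have $\log F=O(|\log\xi|)$. Hence $c_k=0$ for $k\ge1$, and
$$F(\xi)=C\,\xi^{-1/2}e^{-(1+1/\gamma)\xi}.\tag{5.3}$$

If $\gamma<0$, integrability at zero requires $c>0$. If $\gamma>0$ and $c=0$, then $F$ grows only logarithmically as $\xi\to0$, contrary to (5.3). If $\gamma>0$ and $c<0$, the substitution $w\mapsto w^{-\gamma}$ replaces $(\gamma,c,\xi)$ by $(1/\gamma,-c/\gamma,\xi/\gamma)$ and preserves the form of (5.3). So it suffices to treat $c>0$.

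Then
$$K(\xi)=\xi^cF(\xi)=\int_0^\infty w^{c-1}\exp\{-w-\xi^{1+\gamma}w^{-\gamma}/\gamma\}\,dw$$
tends to $\Gamma(c)$ as $\xi\to0$. By (5.3), $c=1/2$, and $|K(\xi)-K(0)|$ is of exact order $\xi$. From the integral, however, this difference is of exact order
$$\xi^{1+\gamma}\ \text{ if }\gamma<\tfrac12,\qquad \xi^{3/2}\log(1/\xi)\ \text{ if }\gamma=\tfrac12,\qquad \xi^{(1+\gamma)/(2\gamma)}\ \text{ if }\gamma>\tfrac12 .$$
Since $\gamma\ne0$, we must have $\gamma=1$. Undoing the substitution, if it was used, gives $\gamma=1$ and $c=\pm1/2$. This is row IV.

There are finitely many components, so the restrictions in Table 1 hold for their union. □

5.2. *Groups of unequal sizes.* For independent groups of sizes $n_1,\dots,n_q$, define the order of the design as in Definition 1, using the product of the group densities.

COROLLARY 2. Arbitrary designs. *Under the assumptions of Theorem 1, the order is bounded over all designs if and only if, with the changes and omissions allowed there, the system is of type* I *with finitely many variances or of type* III.

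PROOF. Let $H_n$ be the span, modulo constants, of the functions
$$g\mapsto\log L_g(z,n)-\log L_g(z',n),$$
for possible totals $z,z'$. Since row rank equals column rank, the order of a design is the dimension of $H_{n_1}+\dots+H_{n_q}$. By Theorem 1, we need only check the four rows.

In row I, with mean $\theta$ and variance $\sigma^2$, the space $H_n$ is spanned by $1/(\sigma^2+1/n)$ and $\theta/(\sigma^2+1/n)$. These span a finite-dimensional space over all $n$ exactly when $\sigma^2$ takes finitely many values.

In row III, (5.1) shows that every $H_n$ lies in the span of the indicators of the finitely many rates and their products with the shape.

In rows II and IV, restrict to an infinite subfamily in which only $b$ varies. Then $H_n$ contains $\log(b+n)$ or $\sqrt{b+n}$. A nontrivial combination of either set of functions and a constant has only finitely many zeros. So the dimension is unbounded. □

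5.3. *Other response models.* The log-likelihoods of a one-parameter natural exponential family span two dimensions modulo constants. Proposition 1 also disposes of regular models with a larger span.

Let now $p(t\mid y)$ be a density with respect to a measure of full support on a metric space, with $y$ in an open interval. We call the model *regular* if the following conditions hold.

- The density $p$ is positive, bounded, continuous in $t$ and analytic in $y$.
- Some finite sample has a log-likelihood with a maximum at a point $\hat y$, with negative second derivative there, and with a strictly smaller supremum outside each neighbourhood of $\hat y$.
- The score $\partial_y\log p(t\mid\hat y)$ is nonzero for some $t$.

THEOREM 2. Larger likelihood spaces. *Let the response model be regular, and let the functions $\log p(t\mid\cdot)$ span at least three dimensions modulo constants. Then $r_n\to\infty$ for every infinite set $\mathcal G$ of positive analytic densities.*

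PROOF. Suppose $r_n\le r$ infinitely often. Choose points $t_1,\dots,t_k$ that include the given sample, a point with nonzero score at $\hat y$, and three points whose log-likelihoods are linearly independent modulo constants. For a probability vector $\pi$, put
$$\theta_\pi=\sum_i\pi_i\log p(t_i\mid\cdot).$$
The terms are bounded above. Hence there is a nonempty open subset $\Pi$ of the simplex, near the relative frequencies of the given sample, on which $\theta_\pi$ keeps a separated nondegenerate maximum $\hat y_\pi$ close to $\hat y$.

Every $\pi\in\Pi$ is approximated by relative frequencies of samples of size $n$. The marginal densities are continuous, so the linear relations of Definition 1 hold at these samples. The proof of Lemma 4 then gives the analogue of (3.1) for any $r+2$ points of $\Pi$.

Take $\pi,\pi'\in\Pi$ such that $\eta=\theta_{\pi'}-\theta_\pi$ has nonzero derivative at $\hat y_\pi$. Such pairs form a nonempty open set. Near $\hat y_\pi$, use $\eta$ as the coordinate and put $\kappa=-\theta_\pi$. The functions $\theta_\pi+\mu\eta$, for small $\mu$, then have the form treated in Section 2.2, and Proposition 1 applies.

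By analyticity, the differences of the log-densities span a finite-dimensional space on the whole interval. Their Zariski closure does not depend on $\pi,\pi'$. As $\mathcal G$ is infinite, one component contains two distinct members $g,g'$. By Proposition 1 and analyticity, the nonconstant function $\log(g/g')$ lies in the span of $1$, $\theta_\pi$ and $\theta_{\pi'}$.

This holds for an open set of pairs $(\pi,\pi')$. Modulo constants, the resulting planes form an open set of planes in a space of dimension at least three. Such planes have no nonzero vector in common, which is a contradiction. □

Theorem 2 covers, for example, Cauchy and logistic location errors.

**6. Discussion.** The summary graph of (1.1) is the same for all distributions considered here. A bound on the order, by contrast, essentially determines both the response family and the distribution of the hidden variable. Under the assumptions of Theorem 1, conjugacy is necessary, apart from finitely many densities and a choice of base density, but it is far from sufficient. The beta–binomial system is conjugate and has $r_n\to\infty$.

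If the response family has further unknown parameters, such as a dispersion, Theorem 1 gives a necessary condition for each fixed value of them.

Several cases are not covered. Theorem 1 does not treat families that are not steep, or mixing distributions that are discrete, truncated or not smooth. Theorems 1 and 2 also leave out response models whose log-likelihoods span two dimensions without forming a natural exponential family. Bounded order does occur there. Brownian motion with hidden drift $y$, observed until it leaves an interval, has log-likelihoods in the span of $y$ and $y^2$, and a normal location family for the drift gives $r_n\le2$.

The classification for vector-valued hidden variables remains open. It must include the Wishart analogue of row III and products of the four scalar systems.
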